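# A short proof of strong convergence for the preconditioned Krasnosel'skiĭ-Mann method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Artsawang's strong convergence theorem for a preconditioned Krasnosel'skiĭ-Mann method in a real Hilbert space. The method seeks a zero of $A+B$, where $A$ is maximally monotone and $B$ is cocoercive with respect to a bounded, self-adjoint, positive definite and invertible operator $M$. If a zero exists, the iterates converge strongly to the zero of least $M$-norm. The proof combines one energy inequality with a quadratic penalty description of that zero. It needs no boundedness or asymptotic regularity step, no weak convergence and no subsequences. It covers every step size in $(0,2)$ and arbitrary relaxation parameters in $[0,1]$, provided that the Tikhonov parameters $\delta_k\in(0,1]$ satisfy $\delta_k\to1$ and $\sum_k(1-\delta_k)=+\infty$.

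**Keywords:** Krasnosel'skiĭ-Mann method; monotone inclusion problem; preconditioning; Tikhonov regularization; quadratic penalty

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given a maximally monotone operator $A:\mathcal H\to2^{\mathcal H}$ and a cocoercive operator $B:\mathcal H\to\mathcal H$, we consider the monotone inclusion problem

$$\text{find } x\in\mathcal H \text{ such that } 0\in Ax+Bx. \tag{1.1}$$

The forward-backward method [1] and its preconditioned inertial version [2] converge weakly to a solution under suitable conditions. With a preconditioner $M$ and a step size $\lambda>0$, the underlying operator is

$$T:=(I+\lambda M^{-1}A)^{-1}(I-\lambda M^{-1}B). \tag{1.2}$$

Boţ, Csetnek and Meier [3] obtained strong convergence for nonexpansive $T$ by shrinking each iterate towards the origin before a Krasnosel'skiĭ-Mann step:

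$$(\mathbf{BCM19})\qquad x_{k+1}=\alpha_k\delta_kx_k+(1-\alpha_k)T(\delta_kx_k).$$

Dixit, Sahu, Gautam and Som [4] followed this step by a second nonexpansive map. In 2023, Artsawang [5] studied such a scheme for the operator (1.2):

$$(\mathbf{A23})\qquad x_{k+1}=T\big(\alpha_k\delta_kx_k+(1-\alpha_k)T(\delta_kx_k)\big).$$

For a solvable problem with $M$-cocoercive $B$, Theorem 3.1 of [5] asserts strong convergence to the projection of the origin onto the solution set. It assumes $\lambda,\alpha_k,\delta_k\in(0,1]$ and

$$\delta_k\to1,\qquad \sum_k(1-\delta_k)=+\infty, \tag{1.3}$$

$$\liminf_k\alpha_k>0,\qquad \sum_k|\alpha_{k+1}-\alpha_k|<+\infty,\qquad \sum_k|\delta_{k+1}-\delta_k|<+\infty. \tag{1.4}$$

The proofs in [3–5] follow one plan. They bound the iterates, prove $x_{k+1}-x_k\to0$, and deduce that the fixed point residual vanishes. They then estimate a limit superior using weak compactness, demiclosedness and the variational inequality of the projection. Xu's lemma on recursive inequalities [6] is applied twice.

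These schemes are closely related to Halpern's iteration [7]; see [8]. For averaged maps, that iteration is known to converge under (1.3) alone [9, 10]. The same holds for strongly quasinonexpansive sequences of maps with a demiclosedness property; see [11] and [12, Theorem 5.3]. The removal of (1.4) is therefore within reach of known results. The usual direct proofs in that setting replace the estimate of $x_{k+1}-x_k$ by a selection of subsequences, as in Maingé's lemma [13] or, in finite dimensions, [14, Lemma 3.1]. Another device, which we recall from work on split feasibility such as [15], divides the residual by $1-\delta_k$ and absorbs it into Xu's lemma. In Hilbert space, both approaches retain the boundedness step and the analysis of weak cluster points.

The contribution of this paper is a proof of Artsawang's theorem without any of these steps. As in the last device, we weigh the residual against $1-\delta_k$, but we pair it with $\|x_k\|_M^2$. The resulting expression is a quadratic penalty function for the least-norm problem, and it has a lower bound valid at *every* point of $\mathcal H$. Hence nothing needs to be known in advance about the iterates. The argument uses only (1.3) and applies to all $\lambda\in(0,2)$.

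Weak compactness has previously been eliminated from related proofs by proof mining [16–18], with the aim of extracting quantitative bounds. We share with that work the classical fact that midpoints of approximate fixed points are approximate fixed points. Here it is inserted into the parallelogram proof of the projection theorem.

## 2. Preliminaries

Let $M:\mathcal H\to\mathcal H$ be bounded, linear, self-adjoint, positive definite and invertible. Invertibility is implicit in the use of $M^{-1}$ in (1.2); see Remark 3.2. Put

$$\langle x,y\rangle_M:=\langle x,My\rangle,\qquad \|x\|_M^2:=\langle x,x\rangle_M.$$

The norms $\|\cdot\|_M$ and $\|\cdot\|$ are equivalent, so $\mathcal H$ is also a Hilbert space for $\langle\cdot,\cdot\rangle_M$.

**Definition 2.1.** An operator $B:\mathcal H\to\mathcal H$ is *$M$-cocoercive* if

$$\|M^{-1}(Bx-By)\|_M^2\le\langle x-y,Bx-By\rangle\qquad\forall x,y\in\mathcal H.$$

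The left side equals $\|Bx-By\|_{M^{-1}}^2$, so this is the definition used in [5].

Since $\langle x,M^{-1}u\rangle_M=\langle x,u\rangle$, the operator $\lambda M^{-1}A$ is maximally monotone for $\langle\cdot,\cdot\rangle_M$. Minty's theorem [19] states that the resolvent of a maximally monotone operator is single-valued and everywhere defined. Thus (1.2) defines a map $T:\mathcal H\to\mathcal H$. We write $G:=I-T$.

The first lemma is the known averagedness of the forward-backward operator (compare the proof of [3, Theorem 7]). We prove it directly.

**Lemma 2.1.** *Let $A$ be maximally monotone, let $B$ be $M$-cocoercive, and let $\lambda\in(0,2)$. Then $\operatorname{Fix}T=(A+B)^{-1}(0)$ and, with $\kappa:=1-\lambda/2>0$,*

$$\|Tx-Ty\|_M^2+\kappa\|Gx-Gy\|_M^2\le\|x-y\|_M^2\qquad\forall x,y\in\mathcal H. \tag{2.1}$$

*Proof.* By (1.2), $u=Tx$ if and only if $M(x-u)-\lambda Bx\in\lambda Au$. Taking $u=x$ gives the first claim.

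Put $d=x-y$, $g=Gx-Gy$ and $b=M^{-1}(Bx-By)$, so that $Tx-Ty=d-g$. Monotonicity of $A$ gives $\langle g-\lambda b,d-g\rangle_M\ge0$, and cocoercivity of $B$ gives $\langle b,d\rangle_M\ge\|b\|_M^2$. Hence

$$\langle g,d\rangle_M\ge\|g\|_M^2+\lambda\big(\|b\|_M^2-\langle b,g\rangle_M\big)\ge(1-\lambda/4)\|g\|_M^2.$$

Substituting this into $\|d-g\|_M^2=\|d\|_M^2-2\langle g,d\rangle_M+\|g\|_M^2$ gives (2.1). □

The second lemma constructs the limit point and supplies the lower bound mentioned in the introduction.

**Lemma 2.2.** *Let $T:\mathcal H\to\mathcal H$ be nonexpansive for $\|\cdot\|_M$ with $\operatorname{Fix}T\ne\emptyset$, and let $G=I-T$. Then $T$ has a unique fixed point $p$ of least $M$-norm, and*

$$\mu_n:=\inf_{x\in\mathcal H}\big(\|x\|_M^2+n\|Gx\|_M^2\big)\longrightarrow\|p\|_M^2\qquad\text{as }n\to+\infty. \tag{2.2}$$

*Proof.* The numbers $\mu_n$ increase to a limit $\mu$, and $\mu\le\|q\|_M^2$ for every $q\in\operatorname{Fix}T$. Choose $u_n$ with

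$$\|u_n\|_M^2+n\|Gu_n\|_M^2\le\mu+1/n. \tag{2.3}$$

Then $(u_n)$ is bounded and $Gu_n\to0$. Let $z_{mn}=(u_m+u_n)/2$. Expanding the square shows that nonexpansiveness of $T$ means $\|Gx-Gy\|_M^2\le2\langle Gx-Gy,x-y\rangle_M$. Adding this inequality for the pairs $(z_{mn},u_m)$ and $(z_{mn},u_n)$ gives

$$\|Gz_{mn}-Gu_m\|_M^2+\|Gz_{mn}-Gu_n\|_M^2\le\langle Gu_m-Gu_n,u_m-u_n\rangle_M\to0$$

as $m,n\to+\infty$. So $Gz_{mn}\to0$. Since $\|z_{mn}\|_M^2\ge\mu_j-j\|Gz_{mn}\|_M^2$ for each fixed $j$, we get $\liminf_{m,n}\|z_{mn}\|_M^2\ge\mu$. With (2.3), this yields

$$\|u_m-u_n\|_M^2=2\|u_m\|_M^2+2\|u_n\|_M^2-4\|z_{mn}\|_M^2\to0.$$

Thus $(u_n)$ converges to a point $p$ with $Gp=0$ and $\|p\|_M^2\le\mu$. Hence $p$ is a fixed point of least $M$-norm and $\|p\|_M^2=\mu$. If $p'$ is another one, the sequence $p,p',p,p',\dots$ satisfies (2.3), so it converges and $p'=p$. □

## 3. Main results

We now state the method of [5] with wider parameter ranges and prove its convergence.

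---

**Algorithm 1**

**Initialization:** Fix $\lambda\in(0,2)$, sequences $(\alpha_k)_{k\ge1}\subset[0,1]$ and $(\delta_k)_{k\ge1}\subset(0,1]$, and a point $x_1\in\mathcal H$.

**Iterative steps:** With $T$ as in (1.2), compute for $k\ge1$

$$w_k:=\alpha_k\delta_kx_k+(1-\alpha_k)T(\delta_kx_k),\qquad x_{k+1}:=Tw_k.$$

---

**Assumption 3.1.** $\lim_{k\to+\infty}\delta_k=1$ and $\sum_{k\ge1}(1-\delta_k)=+\infty$.

**Remark 3.1.** Every choice of parameters admitted in [5] is admitted here. So is the choice $\alpha_k=\frac{1+(-1)^k}{2}$, $\delta_k=1-\frac{2+(-1)^k}{4k}$, which violates all three conditions in (1.4).

**Theorem 3.1.** *Let $M$ be a bounded, linear, self-adjoint, positive definite and invertible operator on $\mathcal H$. Let $A:\mathcal H\to2^{\mathcal H}$ be maximally monotone and let $B:\mathcal H\to\mathcal H$ be $M$-cocoercive, with $(A+B)^{-1}(0)\neq\emptyset$. Under Assumption 3.1, the sequence generated by Algorithm 1 converges strongly to the point $p$ of least $M$-norm in $(A+B)^{-1}(0)$, that is, to the projection of $0$ onto this set in the $M$-norm.*

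*Proof.* Lemmas 2.1 and 2.2 provide $p$. Put

$$t_k:=1-\delta_k,\qquad E_k:=\|x_k-p\|_M^2+\kappa\|Gx_k\|_M^2.$$

Since $T$ is nonexpansive and $Tp=p$, we have

$$\|w_k-p\|_M\le\|\delta_kx_k-p\|_M,\qquad \|Gx_{k+1}\|_M=\|Tw_k-T(Tw_k)\|_M\le\|Gw_k\|_M.$$

Applying (2.1) to the pair $(w_k,p)$, we obtain

$$\begin{aligned}
E_{k+1}&\le\|Tw_k-p\|_M^2+\kappa\|Gw_k\|_M^2\le\|w_k-p\|_M^2\le\|\delta_kx_k-p\|_M^2\\
&=\delta_k\|x_k-p\|_M^2+t_k\|p\|_M^2-\delta_kt_k\|x_k\|_M^2\\
&=\delta_kE_k+t_k\|p\|_M^2-\delta_k\big(t_k\|x_k\|_M^2+\kappa\|Gx_k\|_M^2\big).
\end{aligned} \tag{3.1}$$

Let $\varepsilon>0$. By (2.2), we can fix $n$ with $\|p\|_M^2-\mu_n<\varepsilon$. Since $\delta_k\to1$, there is $N$ such that $nt_k\le\kappa$ and $\|p\|_M^2-\delta_k\mu_n\le\varepsilon$ for all $k\ge N$. For these $k$, the last parenthesis in (3.1) is at least $t_k\mu_n$, by the definition of $\mu_n$. Therefore $E_{k+1}\le\delta_kE_k+t_k\varepsilon$, that is,

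$$E_{k+1}-\varepsilon\le\delta_k(E_k-\varepsilon)\qquad\forall k\ge N.$$

It follows that $E_{k+1}\le\varepsilon+E_N\prod_{j=N}^k\delta_j$. The product is at most $\exp(-\sum_{j=N}^kt_j)$, which tends to $0$. As $\varepsilon$ was arbitrary, $E_k\to0$, and so $x_k\to p$. □

**Remark 3.2.** Theorem 3.1 makes explicit two conventions that the statement in [5] needs. Below, $N_C$ denotes the normal cone operator of $C$.

(i) *The projection is taken in the $M$-norm.* The proof in [5] uses it in this sense, through the inequality $\langle-p,z-p\rangle_M\le0$ for solutions $z$. The original norm would give a false statement. In $\mathbb R^2$, take $M=\operatorname{diag}(1,2)$, $B=0$ and $A=N_C$, where $C=\{(s,t):s+t=3\}$. The limit is then $(2,1)$, while the Euclidean projection of $0$ is $(3/2,3/2)$.

(ii) *The operator $M$ is invertible.* If one assumes only $\langle Mx,x\rangle>0$ for $x\ne0$, the iteration may be undefined. In $\ell^2$, take $Mu=(u_j/j^2)_j$, $B=0$ and $A=N_C$, where $C=\{u:\sum_ju_j/j=1\}$. A value $u=T0$ would lie in $C$, with $Mu$ a multiple of $(1/j)_j$. The second condition forces $u=0$, which is not in $C$.

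Finally, we apply the theorem to the convex minimization problem

$$\text{minimize } f(x)+g(x)\quad\text{subject to } x\in\mathcal H. \tag{3.2}$$

**Corollary 3.1.** *Let $f:\mathcal H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Let $g:\mathcal H\to\mathbb R$ be convex and differentiable with an $L$-Lipschitz gradient, where $L>0$. Suppose that (3.2) has a solution and that Assumption 3.1 holds. Then Algorithm 1 with*

$$T=(I+\lambda L^{-1}\partial f)^{-1}(I-\lambda L^{-1}\nabla g)$$

*converges strongly to the solution of (3.2) of least norm.*

*Proof.* We use three standard facts from [19]: $\partial f$ is maximally monotone, the solutions of (3.2) are the zeros of $\partial f+\nabla g$, and

$$L^{-1}\|\nabla g(x)-\nabla g(y)\|^2\le\langle x-y,\nabla g(x)-\nabla g(y)\rangle\qquad\forall x,y\in\mathcal H$$

(the Baillon-Haddad theorem). Theorem 3.1 therefore applies with $A=\partial f$, $B=\nabla g$ and $M=LI$. □

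## 4. Conclusions

For a solvable inclusion with $A$ maximally monotone, $B$ being $M$-cocoercive and $M$ as in Section 2, strong convergence of the method of [5] follows from the energy inequality (3.1) and the penalty limit (2.2). The only property of the inner step that we used is $\|w_k-p\|_M\le\|\delta_kx_k-p\|_M$, which explains why the parameters $\alpha_k\in[0,1]$ need no further conditions. The proof never compares consecutive values of $\delta_k$, so (1.3) suffices. The iteration itself is unchanged, and we refer to [5] for numerical experiments.
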